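# Sweep-BoN: Sharp Worst-Case Guarantees for Blockwise Best-of-$n$ Decoding and Beam Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-$n$ sampling aligns a language model by drawing $n$ complete responses and keeping the best. Blockwise best-of-$n$ and beam search spend the same budget on partial responses and prune as they go. We determine what such pruning guarantees for an arbitrary model and an arbitrary reward on complete responses. The starting point is that best-of-$n$ realizes a static quantile risk measure of the reward, while optimal blockwise decoding realizes its nested counterpart. For every bounded reward distribution we find the smallest possible nested value, and our decoder, Sweep-BoN, secures it to any accuracy. With $m$ candidates per block, the optimal worst-case probability of losing to the reference model is exactly $(m\ln m-m+1)/(m-1)^2$. Hence $(1+o(1))\,n\ln n$ candidates are necessary and sufficient to match the win rate of best-of-$n$. With a beam of width $w$, the logarithm becomes a $w$-fold iterated logarithm.

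## 1 INTRODUCTION

Inference-time alignment improves a generative model without retraining it. Its simplest form is best-of-$n$ sampling, which has a guarantee that holds for every model. In the absence of ties, its output is preferred to a fresh reference sample with probability $n/(n+1)$ (Beirami et al., 2024; Gui et al., 2024).

Best-of-$n$ carries every sample to the end, however badly it starts. Blockwise best-of-$n$ (Mudgal et al., 2024) instead draws several continuations of the current prefix, keeps the one with the highest score, and repeats. Beam search keeps several. Experiments often favor these methods by a wide margin (Mudgal et al., 2024; Son et al., 2025). When beam search falls behind best-of-$n$, the failure has been attributed to errors in the learned score (Snell et al., 2024).

This leaves a basic question open. *With a perfect score, is search over prefixes at least as good as best-of-$n$, and if not, how much can it lose?* We know of no formal conjecture on this question. The reward comparisons we know assume independent tokens and an additive reward.

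Our approach comes from risk-aware preference-based reinforcement learning. Zhao et al. (2024) showed that both nested and static quantile risk measures can be defined from a single reward on the whole trajectory, by running the recursion on histories. With the quantile weighting $G(\tau)=\tau^m$, their static objective is the reward of best-of-$m$. Their nested objective is the reward of the best blockwise decoder. Comparing the two raises three difficulties.

**The reward does not decompose.** A block has no reward of its own, so gains cannot be computed block by block and added.

**The reward distribution does not determine the nested value.** The value also depends on the order in which information is revealed. We must minimize over trees of every depth, and a bound that loses a constant factor per block is useless.

**The usual score fails.** Controlled decoding ranks a prefix by its expected reward. We show that in the worst case this gains nothing over a single sample.

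Our contributions are the following.

1. We compute the exact worst-case value of blockwise decoding for each reward distribution. It is secured by ranking prefixes by the expectation of an explicit S-shaped transform of the reward.
2. We obtain the exact worst-case win rate, and the sharp constant $1+(n-1)m^{-n/(n-1)}$ comparing best-of-$n$ with blockwise best-of-$m$ for nonnegative rewards.
3. For beams of fixed width $w$, we show that the worst-case losing probability is $(1+o(1))\ln^{(w)}(m)/m$. A losing probability of $O(1/m)$ is attainable if and only if $w\ge\log^*m-O(1)$.

## 2 Related Work

### 2.1 Best-of-$n$ and Search over Prefixes

Beirami et al. (2024) bound the KL divergence between blockwise best-of-$n$ and the reference model. Mayrink Verdun et al. (2025) exhibit a gap in favor of selecting symbol by symbol when symbols are independent and rewards are additive. We assume neither, and the comparison can then reverse. Balashankar et al. (2024) calibrate and transform rewards in order to train a model for a later best-of-$n$ step. Our transform guides the decoder itself.

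Blockwise best-of-2 is the choice random walk of Georgakopoulos et al. (2019) on the tree of prefixes. They and Haslegrave et al. (2022) raise the probability of an event by propagating a power-mean inequality through a tree of trajectories. Lemma D.2 uses that scheme. Our contribution to it is the optimal mean for each real-valued reward distribution. Iterated logarithms also arise, through towers of scales, in learning with limited adaptivity (Agarwal et al., 2017; Cheung et al., 2017).

### 2.2 Nested and Static Risk Measures

Xin and Shapiro (2012) study bounds for nested law-invariant risk measures. Iancu et al. (2015) compare nested and static measures on a given tree and show that computing the best factor is NP-hard in general. Zhao et al. (2024) give two policies with equal reward distributions and different nested values. We fix the distribution and optimize over all trees.

In decision theory, Dillenberger (2010) studies the effect of resolving a lottery gradually. Cerreia-Vioglio et al. (2015) represent the related preferences by envelopes of expected-utility certainty equivalents, and formula (5) has that form. Theorem 4.1(c) uses expectiles (Newey and Powell, 1987), whose dynamic properties are studied by Bellini et al. (2018). It also uses the threshold decomposition familiar from prophet inequalities (Samuel-Cahn, 1984). No result of these papers is needed in our proofs.

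## 3 Problem Set-up and Preliminary Analysis

### 3.1 Generation Process

A *process* generates blocks $z_1,\dots,z_H$ in standard Borel spaces. Write $\xi_h=(z_1,\dots,z_h)$ for a prefix, with $\xi_0=\emptyset$. The reference model draws $z_{h+1}$ from a kernel $P(\cdot\mid\xi_h)$. A complete response has a bounded measurable reward $r(\xi_H)$. Let $R$ be the reward of a reference response and $\mu$ its law.

**Decoders.** A decoder with *budget* $m$ and *width* $w$ starts from the empty prefix. In each of $H$ rounds it does the following.

1. It selects $m$ parents among its retained prefixes, with repetition allowed.
2. It extends each parent by an independent block from $P$.
3. It retains at most $w$ of the $m$ extensions.

It then outputs one retained response. Its choices may depend on the process and on everything it has seen. Width one is blockwise best-of-$m$, and best-of-$m$ is a decoder of width $m$. All these decoders sample $mH$ blocks.

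**Win rate.** Suppose $R$ has a continuous distribution function $F$. A response $\xi_H$ beats an independent reference response with probability $F(r(\xi_H))$, and this rank is uniform under the reference model. Maximizing the win rate is therefore the case $\mu=\mathrm{Unif}[0,1]$.

### 3.2 Risk Measure

For a bounded random variable $X$ with quantile function $F_X^\dagger$ and a real number $m\ge1$, let
$$\Phi_m(X)=\int_0^1F_X^\dagger(\tau)\,d(\tau^m).$$
For integer $m$, this is the expected maximum of $m$ independent copies of $X$. The functional $\Phi_m$ is monotone and commutes with adding constants.

**Static value.** Best-of-$m$ earns $\Phi_m(R)$.

**Nested value.** Following Zhao et al. (2024), define on prefixes
$$V_H=r,\qquad V_h(\xi_h)=\Phi_m\big(V_{h+1}(\xi_h\circ z)\big),\quad z\sim P(\cdot\mid\xi_h).\tag{1}$$

**Lemma 3.1.** The largest expected reward of a decoder with budget $m$ and width one is $V_0:=V_0(\emptyset)$.

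The proof is in Appendix B. Appendix C shows that $V_0$ can lie on either side of $\Phi_m(R)$.

### 3.3 Objective

We study two worst-case quantities.

- $W_m(\mu)$ is the infimum of $V_0$ over all processes, of any horizon, with reward law $\mu$.
- $L(m,w)$ is the supremum, over processes with uniform reward, of the smallest losing probability $\mathbb E[1-r(\text{output})]$ of a decoder with budget $m$ and width $w$.

Thus $L(m,1)=1-W_m(\mathrm{Unif}[0,1])$. From now on $m>1$. Statements about decoders require $m$ to be an integer, while statements about $V_0$ and $W_m$ do not.

**Lemma 3.2.** If $\mu$ and $\mu'$ have a coupling with $|X-X'|\le\eta$, then $|W_m(\mu)-W_m(\mu')|\le\eta$.

The proof is in Appendix B.

**Definition 3.3.** Let $u$ be a strictly increasing Lipschitz function on an interval containing the rewards, continuously differentiable outside a finite set. It is *admissible* if, for every $t$ outside that set,
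$$u(y)-u(t)\le m\,u'(t)\,(y-t)\qquad\text{for all }y>t.\tag{2}$$
The *$u$-greedy decoder* has width one and retains a candidate $\xi$ maximizing $\mathbb E[u(R)\mid\xi]$. This expectation is taken under the reference model.

## 4 The Sweep-BoN Algorithm

### 4.1 Algorithm

**Algorithm 1: Sweep-BoN**

**Require:** a budget $m$ and a reward law $\mu$ with atoms $x_1<\dots<x_k$, where $k\ge2$.

1. Put the atom $x_1$ into a *pool*. Let $M$ be the mass of the pool and $\nu$ the rest of $\mu$. Set $t_0=x_1$.
2. **For** $j=1,2,\dots$, while $\nu\neq0$, perform lines 3–5.
3. &emsp;Let $x$ be the smallest atom of $\nu$ and $y_j$ the largest.
4. &emsp;Take the largest $\delta\in(0,\nu(\{y_j\})]$ for which
$$t_j:=y_j-(y_j-t_{j-1})\Big(\frac{M}{M+\delta}\Big)^m\le x.$$
5. &emsp;Move mass $\delta$ from $y_j$ to the pool. If $t_j=x$, also move the whole atom $x$. Update $M$ and $\nu$.
6. Let $J$ be the number of rounds. Set $v=t_J$, $y_{J+1}=v$ and $y_0=\infty$.
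7. Set $s(t_0)=1$, and for $t\in[t_{j-1},t_j]$ set
$$s(t)=s(t_{j-1})\Big(\frac{y_j-t_{j-1}}{y_j-t}\Big)^{1-1/m}.$$
8. Define a continuous function $u$ on $[x_1,\infty)$ by $u(v)=0$ and
$$u'(t)=\frac{s(t)}m\ \text{ on }[x_1,v),\qquad u'(y)=s(t_j)\ \text{ on }(y_{j+1},y_j),\quad0\le j\le J.\tag{3}$$
9. Run the $u$-greedy decoder.

**How the algorithm works.** Lines 1–6 build the least favorable process backwards. The number $t_j$ is the nested value of the mass pooled so far. The pool absorbs the highest remaining reward, which raises its value, and it collects each low atom when its value reaches that atom. Lines 7–8 build a utility for which each of these steps is tight in (2).

After each round, $\nu$ is supported strictly above $t_j$. Each round exhausts an atom, so $J\le k-1$, and
$$x_1=t_0<\dots<t_J=v<y_J\le\dots\le y_1=x_k.$$

**What the decoder needs.** The transform depends only on $\mu$ and $m$. The score is an ordinary conditional expectation under the reference model, so the decoder never solves (1).

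### 4.2 Analysis

Define
$$\omega_m=\int_0^1\frac{mg}{1+(m-1)g}\,dg=1-\frac{m\ln m-m+1}{(m-1)^2}.\tag{4}$$

**Theorem 4.1 (Blockwise guarantee).** The following hold for every process and every horizon.

(a) If $\mu$ is finitely supported, then Algorithm 1 has expected reward at least $v$.

(b) There is an explicit admissible $u^\star$, depending only on $m$, whose greedy decoder has win rate at least $\omega_m$ when $\mu=\mathrm{Unif}[0,1]$.

(c) If $R\ge0$, then there is a piecewise linear admissible $u$ whose greedy decoder earns, for every integer $n\ge2$, at least
$$\frac{\Phi_n(R)}{1+(n-1)\,m^{-n/(n-1)}}.$$

The proof is in Appendices D.1–D.3. At equal budgets $m=n$, the fraction in (c) is $4/5$ for $n=2$ and tends to $1/2$ as $n\to\infty$.

For wider beams, define $\lambda_0=m$ and $\lambda_{j+1}=\max\{1,\ln\lambda_j\}$. Thus $\lambda_w$ is the $w$-fold iterated logarithm of $m$, truncated at one.

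**Theorem 4.2 (Beam search upper bound).** If $\lambda_w\ge8$, then
$$m\,L(m,w)\le\lambda_w+\ln\lambda_w+14.$$
If $\lambda_w<8$, then $mL(m,w)$ is at most an absolute constant.

The proof is in Appendix D.4. Each retained prefix pursues a different reward threshold. The next two theorems show that these guarantees are sharp.

**Theorem 4.3 (Blockwise optimality).**

(a) For finitely supported $\mu$ we have $W_m(\mu)=v$, and the infimum is attained with at most $2k$ binary blocks. Moreover, $v=\Phi_m(R)$ if $k=2$, and $v<\Phi_m(R)$ if $k\ge3$. For every bounded $\mu$,
$$W_m(\mu)=\sup_{u\text{ admissible}}u^{-1}\big(\mathbb E\,u(R)\big).\tag{5}$$
Running Algorithm 1 on $\mu$ rounded down to a grid of mesh $\eta$ attains (5) to within $\eta$.

(b) $W_m(\mathrm{Unif}[0,1])=\omega_m$.

(c) The constant in Theorem 4.1(c) cannot be improved by any width-one decoder, even for $H=2$.

The proof is in Appendix E.1. For a pass/fail reward, blockwise decoding with the exact score is therefore never worse than best-of-$m$. For every finitely supported law with three or more values, it can be worse whatever score is used. Since $1-\omega_m\sim(\ln m)/m$, the least budget that always matches the win rate of best-of-$n$ is $(1+o(1))\,n\ln n$.

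**Theorem 4.4 (Beam search lower bound).** We always have $L(m,w)\ge1/(m+1)$. If $\lambda_w\ge8$, then already for $H=2$,
$$m\,L(m,w)\ge\lambda_w-2\ln\lambda_w-5.$$

The proof is in Appendix E.2. Theorems 4.2 and 4.4 give $L(m,w)=\Theta(\lambda_w/m)$ with absolute constants, and $L(m,w)\sim\lambda_w/m$ for fixed $w$. So beam search stays within a constant factor of the losing probability of best-of-$m$ exactly when $w\ge\log^*m-O(1)$. Here $\log^*m$ is the first $j$ with $\lambda_j=1$.

The reward transform cannot be dropped.

**Proposition 4.5 (Untransformed scores).** For $\mu=\mathrm{Unif}[0,1]$ and every budget $m\ge2$, the width-one decoder that ranks by $\mathbb E[R\mid\xi]$ has worst-case win rate $1/2$.

The proof is in Appendix E.3.

Finally, the sweep gives the best distribution-based lower bound on iterated CVaR. For a loss $X$ and $0<\alpha<1$, let $\mathrm{CVaR}_\alpha(X)=\alpha^{-1}\int_{1-\alpha}^1F_X^\dagger(\tau)\,d\tau$.

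**Corollary 4.6 (Iterated CVaR).** Replace $\Phi_m$ by $\mathrm{CVaR}_\alpha$ in (1). The infimum of the nested value over processes with terminal law $\mu$ is then $W_{1/\alpha}(\mu)$.

The proof is in Appendix F.

## 5 Numerical Results

We ran no experiments. The table evaluates the worst-case win rates above.

| Budget $m$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Best-of-$m$ | 0.667 | 0.800 | 0.889 | 0.941 |
| Blockwise, optimal score | 0.614 | 0.717 | 0.803 | 0.870 |
| Blockwise, untransformed score | 0.500 | 0.500 | 0.500 | 0.500 |
| Least blockwise budget that always matches best-of-$m$ | 3 | 8 | 21 | 53 |

## 6 Conclusion

Viewing blockwise decoding as a nested risk measure of the final reward gives its exact worst-case performance. Pruning has a cost even when the score is perfect. For the losing probability, this cost is a factor of about $\ln m$ at width one, and each additional retained prefix applies another logarithm.

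The results have four limitations. (1) The guarantees assume exact scores. Lemma D.2 covers uniform errors, but we do not analyze learning the score. (2) The hard instances are constructed and need not resemble language models. (3) We allow no backtracking and impose no KL constraint. (4) For $w\ge2$ we determine only the leading term, and our decoder divides its budget unevenly among the retained prefixes.

## References

- A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.
- A. Balashankar et al. InfAlign: Inference-aware language model alignment. arXiv preprint, 2024.
- A. Beirami, A. Agarwal, J. Berant, A. D'Amour, J. Eisenstein, C. Nagpal, and A. T. Suresh. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.
- F. Bellini, V. Bignozzi, and G. Puccetti. Conditional expectiles, time consistency and mixture convexity properties. *Insurance: Mathematics and Economics*, 2018.
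- S. Cerreia-Vioglio, D. Dillenberger, and P. Ortoleva. Cautious expected utility and the certainty effect. *Econometrica*, 2015.
- W. C. Cheung, D. Simchi-Levi, and H. Wang. Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 2017.
- D. Dillenberger. Preferences for one-shot resolution of uncertainty and Allais-type behavior. *Econometrica*, 2010.
- A. Georgakopoulos, J. Haslegrave, T. Sauerwald, and J. Sylvester. The power of two choices for random walks. arXiv:1911.05170, 2019.
- L. Gui, C. Gârbacea, and V. Veitch. BoNBoN alignment for large language models and the sweetness of best-of-n sampling. *NeurIPS*, 2024.
- J. Haslegrave, T. Sauerwald, and J. Sylvester. Time dependent biased random walks. *ACM Transactions on Algorithms*, 2022.
- D. A. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 2015.
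- C. Mayrink Verdun, A. Oesterling, H. Lakkaraju, and F. P. Calmon. Soft best-of-n sampling for model alignment. arXiv:2505.03156, 2025.
- S. Mudgal et al. Controlled decoding from language models. *ICML*, 2024.
- W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 1987.
- E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 1984.
- C. Snell, J. Lee, K. Xu, and A. Kumar. Scaling LLM test-time compute optimally can be more effective than scaling model parameters. arXiv preprint, 2024.
- S. Son et al. Robust multi-objective controlled decoding of large language models. arXiv:2503.08796, 2025.
- L. Xin and A. Shapiro. Bounds for nested law invariant coherent risk measures. *Operations Research Letters*, 2012.
- Y. Zhao, J. E. Aguilar Escamill, W. Lu, and H. Wang. RA-PbRL: Provably efficient risk-aware preference-based reinforcement learning. *NeurIPS*, 2024.

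## A Notation

| Symbol | Meaning |
|---|---|
| $m,\ w,\ H$ | Candidates per round, retained prefixes, number of blocks |
| $R,\ \mu$ | Reward of a reference response, and its law |
| $\Phi_m,\ V_h$ | Static risk measure, nested value |
| $W_m(\mu)$ | Infimum of the nested value given the law $\mu$ |
| $L(m,w)$ | Worst-case losing probability of the best decoder |
| $t_j,\ y_j,\ v$ | Pool values, absorbed atoms and final value of the sweep |

## B Basic Properties of the Nested Value

*Proof of Lemma 3.1.* Let $\xi_h$ be the prefix retained after round $h$. Given the past, the expected maximum of $V_{h+1}$ over its $m$ extensions is $V_h(\xi_h)$. Hence $V_h(\xi_h)$ is a supermartingale for every width-one decoder. It is a martingale for the decoder that retains a maximizer of $V_{h+1}$. Its last term is the reward. ∎

*Proof of Lemma 3.2.* Take a process with law $\mu$. Append to its last block a number $R'$, drawn from the conditional law of $X'$ given $X=r(\xi_H)$. This does not change the nested value of $r$. Using $R'$ as the reward gives a process with law $\mu'$. Since $\Phi_m$ is monotone and commutes with constants, backward induction shows that the two nested values differ by at most $\eta$. Now take infima, and then exchange the roles of $\mu$ and $\mu'$. ∎

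## C An Example Separating the Nested and Static Values

Let $m=2$, and let the two blocks be fair bits. Both reward tables below give $R$ the values $0,3,4$ with probabilities $\frac14,\frac12,\frac14$.

| | $00$ | $01$ | $10$ | $11$ | $V_1(0)$ | $V_1(1)$ | $V_0$ | $\Phi_2(R)$ |
|---|---|---|---|---|---|---|---|---|
| Process A | 0 | 3 | 3 | 4 | 2.25 | 3.75 | 3.375 | 3.25 |
| Process B | 0 | 4 | 3 | 3 | 3 | 3 | 3 | 3.25 |

In process B, a width-one decoder must commit to either the risky prefix or the safe one. Best-of-2 sometimes holds both, and then falls back on the safe one if the risky one fails.

## D Proofs of the Guarantees

### D.1 Admissible Utilities

**Lemma D.1.** If $u$ is admissible, then $\mathbb E\,u(X)\le u(\Phi_m(X))$ for every $X$ with values in a compact subinterval of its domain.

*Proof.* Fix $y$, and for $t<y$ let $f(t)=(u(y)-u(t))(y-t)^{-1/m}$. Outside a finite set, (2) gives
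$$f'(t)=\tfrac1m(y-t)^{-1-1/m}\big[u(y)-u(t)-m\,u'(t)(y-t)\big]\le0.$$
So $f$ is nonincreasing. For $x<y$ and $0<q<1$, comparing $f$ at $x$ and at $q^mx+(1-q^m)y$ gives
$$q\,u(x)+(1-q)\,u(y)\le u\big(q^mx+(1-q^m)y\big).\tag{6}$$

For finitely supported $X$ we use induction on the number of atoms. The case of one atom is trivial. Let $y$ be the largest atom, let $q=\Pr(X<y)$, and let $X'$ have the law of $X$ given $X<y$. The definition of $\Phi_m$ gives
$$\Phi_m(X)=q^m\Phi_m(X')+(1-q^m)y.$$
By the induction hypothesis and (6),
$$\mathbb E\,u(X)\le q\,u(\Phi_m(X'))+(1-q)\,u(y)\le u(\Phi_m(X)).$$
The general case follows by uniform approximation. ∎

**Lemma D.2.** Let $u$ be admissible, and put $c(\xi)=u^{-1}(\mathbb E[u(R)\mid\xi])$. Then $V_0\ge c(\emptyset)$, and the $u$-greedy decoder earns at least $c(\emptyset)$. A decoder that ranks by a function within $\eta$ of $c$ earns at least $c(\emptyset)-2H\eta$.

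*Proof.* The tower property gives $u(c(\xi))=\mathbb E\,u(c(\xi\circ z))$. By Lemma D.1,
$$c(\xi)\le\Phi_m\big(c(\xi\circ z)\big).$$
Also $c=r$ on complete responses. Backward induction therefore gives $c\le V_h$ on prefixes of length $h$.

The greedy decoder retains a maximizer of $c$, so the displayed inequality makes $c$ a submartingale along its prefixes. With an approximate score, the retained candidate is within $2\eta$ of the maximum in each round. ∎

**Lemma D.3.** Let $u$ have the regularity required in Definition 3.3. Suppose it is convex to the left of a point $v$ and concave to the right. For $t<v$, let $\ell_t$ be the line through $(t,u(t))$ with slope $mu'(t)$. If $u\le\ell_t$ at and to the right of $v$ for every such $t$, then $u$ is admissible.

*Proof.* For $t>v$, condition (2) follows from concavity and $m>1$. For $t<v$, it remains to show $u\le\ell_t$ on $[t,v]$. This holds at both endpoints, and $u$ is convex in between. ∎

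### D.2 The Utility Built by the Sweep

**Lemma D.4.** The function $u$ in (3) is admissible, and $\mathbb E\,u(R)=u(v)$.

*Proof.* The function $s$ is continuous and strictly increasing. Hence $u$ is convex on $[x_1,v]$ and concave on $[v,\infty)$.

*Step 1: a chord identity.* We claim that for $1\le j\le J$ and $t\in[t_{j-1},t_j]$,
$$u(y_j)-u(t)=s(t)(y_j-t).\tag{7}$$
For $j=J$ and $t=v$, this is part of (3). On $[t_{j-1},t_j]$ the right side is a constant times $(y_j-t)^{1/m}$, so both sides have derivative $-s(t)/m$. At $t=t_j$, passing from index $j+1$ to index $j$ adds $s(t_j)(y_j-y_{j+1})$ to both sides. Backward induction on $j$ proves the claim.

*Step 2: admissibility.* Let $t\in[t_{j-1},t_j]$ with $t<v$. The line $\ell_t$ has slope $s(t)$, and by (7) it meets $u$ at $y_j$. On $(v,y_j)$ the slopes of $u$ are at least $s(t_j)\ge s(t)$. On $(y_j,\infty)$ they are at most $s(t_{j-1})\le s(t)$. Thus $u\le\ell_t$ on $[v,\infty)$, and Lemma D.3 applies.

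*Step 3: the value.* We show that after round $j$, the average of $u$ over the pool is $u(t_j)$. This holds for $j=0$.

In round $j$, put $q=M/(M+\delta)$, so that $y_j-t_j=q^m(y_j-t_{j-1})$. By (7), the difference $u(y_j)-u(t)$ is proportional to $(y_j-t)^{1/m}$ on $[t_{j-1},t_j]$. Therefore
$$u(t_j)=q\,u(t_{j-1})+(1-q)\,u(y_j),$$
which is the new average. Adding an atom located at $t_j$ does not change it. After the last round, the pool is all of $\mu$. ∎

Lemmas D.2 and D.4 prove **Theorem 4.1(a)**.

### D.3 Win Rate and Reward Ratio

For $g\in[0,1]$, put
$$D(g)=1+(m-1)g,\qquad t(g)=\int_g^1\frac{mx}{D(x)}\,dx,\qquad y(g)=t(g)+g.$$
Then $t'=-mg/D$ and $y'=(1-g)/D$. As $g$ goes from $0$ to $1$, the function $t$ decreases from $\omega_m$ to $0$, and $y$ increases from $\omega_m$ to $1$.

**Lemma D.5.** Every admissible $u$ on $[0,1]$ satisfies $\int_0^1u\le u(\omega_m)$. Equality holds for the continuous function $u^\star$ defined, up to an additive constant, by
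$$(u^\star)'(t(g))=\frac1{D(g)},\qquad(u^\star)'(y(g))=\frac m{D(g)}\qquad(0<g\le1).$$
This function is admissible.

*Proof.* Let
$$K(g)=(1-g)\,u(t(g))+\int_{t(g)}^{y(g)}u.$$
Then $K(0)=u(\omega_m)$ and $K(1)=\int_0^1u$. Using $y'=1+t'$, we find that outside a finite set,
$$K'(g)=\frac{1-g}{D(g)}\Big[u(y)-u(t)-m\,u'(t)(y-t)\Big].\tag{8}$$
This is nonpositive by (2), which proves the inequality.

The function $u^\star$ is convex on $[0,\omega_m]$ and concave on $[\omega_m,1]$. Moreover,
$$\frac{d}{dg}\big[u^\star(y)-u^\star(t)\big]=\frac{m(1-g)+mg}{D^2}=\frac m{D^2},$$
so $u^\star(y)-u^\star(t)=mg/D$. The chord from $t(g)$ to $y(g)$ thus has slope
$$m/D=m\,(u^\star)'(t)=(u^\star)'(y).$$
It lies on the line $\ell_t$ and is tangent to the concave part of $u^\star$. Lemma D.3 shows that $u^\star$ is admissible. The bracket in (8) vanishes for $u^\star$, so equality holds. ∎

Lemmas D.2 and D.5 prove **Theorem 4.1(b)**.

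*Proof of Theorem 4.1(c).* Let $\kappa\ge0$ be the expectile defined by
$$m\,\mathbb E(R-\kappa)_+=\mathbb E(\kappa-R)_+.$$
It exists by the intermediate value theorem. Set $u(x)=m(x-\kappa)_+-(\kappa-x)_+$. Its slopes lie in $[1,m]$, so it is admissible. Since $\mathbb E\,u(R)=0=u(\kappa)$, its greedy decoder earns at least $\kappa$.

If $\kappa=0$, then $R=0$ almost surely and there is nothing to prove. Otherwise, let $F$ be the distribution function of $R$ and put $\beta=\kappa^{-1}\int_0^\kappa F\in[0,1]$. Then $\mathbb E(R-\kappa)_+=\kappa\beta/m$. Jensen's inequality and the bound $1-F^n\le n(1-F)$ give
$$\Phi_n(R)=\int_0^\kappa(1-F^n)+\int_\kappa^\infty(1-F^n)\le\kappa\Big(1-\beta^n+\frac{n\beta}m\Big).$$
The bracket is largest at $\beta=m^{-1/(n-1)}$, where it equals $1+(n-1)m^{-n/(n-1)}$. ∎

### D.4 Beam Search

*Proof of Theorem 4.2.* Suppose $\lambda:=\lambda_w\ge8$. Put $a_j=\lambda_{w+1-j}$ for $1\le j\le w+1$. Then
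$$a_1=\lambda,\qquad a_{j+1}=e^{a_j},\qquad a_{w+1}=m,\qquad\sum_j\frac1{a_j}\le\frac2\lambda.\tag{9}$$

*The decoder.* We run $w$ width-one decoders side by side and output the best final response. Their budgets are
$$m_j=\lceil m/a_{j-1}\rceil\quad(2\le j\le w),\qquad m_1=m-\sum_{j=2}^wm_j\ge m(1-4/\lambda).$$
Define
$$\varepsilon_1=\frac{\lambda+\ln\lambda}{m_1}<1,\qquad\varepsilon_j=\min\Big\{1,\frac{3a_{j-1}a_j}{m}\Big\}\quad(2\le j\le w+1).$$
Note that $\varepsilon_{w+1}=1$. Decoder $j$ *succeeds* if its reward is at least $1-\varepsilon_j$. It ranks prefixes by the conditional probability of this event under the reference model.

*Failure probabilities.* For a binary reward, every increasing transform gives this same ranking. Theorem 4.1(a) with two atoms therefore shows that decoder $j$ fails with probability $f_j\le(1-\varepsilon_j)^{m_j}$. If $\varepsilon_j=1$, it never fails. Hence
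$$f_1\le\frac1{a_1a_2},\qquad f_j\le e^{-3a_j}=a_{j+1}^{-3}\quad(2\le j\le w).$$

*The loss.* Let $i$ be the first successful index, with $i=w+1$ if there is none. The loss $1-r$ of the output is at most $\varepsilon_i$. If $i>1$, then decoder $i-1$ failed. Therefore
$$m\,\mathbb E[1-r]\le m\varepsilon_1+\sum_{j=1}^wm\varepsilon_{j+1}f_j\le(\lambda+\ln\lambda)\Big(1+\frac8\lambda\Big)+3+\sum_{j=2}^w\frac3{a_{j+1}}.$$
For $\lambda\ge8$, the right side is at most $\lambda+\ln\lambda+14$.

*The case $\lambda_w<8$.* If $\lambda_1<8$, then $mL(m,w)\le m<e^8$. Otherwise, let $w'$ be the last index with $\lambda_{w'}\ge8$. Then $1\le w'<w$ and $\lambda_{w'}<e^8$. Apply the bound above to $w'$ and use $L(m,w)\le L(m,w')$. ∎

## E Hard Instances

### E.1 Width One

*Proof of Theorem 4.3(a).* We maintain a process whose reward law is the normalized pool and whose nested value is the current $t_j$. Initially it has the constant reward $x_1$.

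Suppose the current process has value $t$, and mass $\delta$ at $y\ge t$ joins a pool of mass $M$. Prepend one binary block. With probability $q=M/(M+\delta)$, it leads to the current process. Otherwise it leads, through dummy blocks, to the constant reward $y$. By (1), the new value is $y-(y-t)q^m$.

This is the update in line 4, and it leaves the value unchanged when $y=t$. After at most $2J$ such operations, the law is $\mu$ and the value is $v$. Lemmas D.2 and D.4 give $V_0\ge v$ for every process with law $\mu$. Hence $W_m(\mu)=v$.

*Comparison with the static value.* If $k=2$, the sweep has one round and gives $v=\Phi_m(R)$.

Let $k\ge3$. By (7), the line $\ell_{x_1}$ has slope $s(t_0)$ and meets $u$ at $x_1$ and at $x_k$. All slopes of $u$ on $(v,x_k)$ exceed $s(t_0)$, so $u<\ell_{x_1}$ on $[v,x_k)$. By convexity, the same holds on $(x_1,v]$. In particular, $u(x_2)<\ell_{x_1}(x_2)$.

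The function $f$ in Lemma D.1, taken with $y=x_2$, therefore has a negative right derivative at $x_1$. So (6) is strict for the two smallest atoms. Strictness persists through the induction in that lemma, because each $q$ is positive. Thus $u(v)=\mathbb E\,u(R)<u(\Phi_m(R))$.

*General bounded laws.* Round $R$ down to a grid of mesh $\eta$ that starts at the minimum of its support. Call the result $R'$ and its law $\mu'$. Let $u$ be the utility that Algorithm 1 builds for $\mu'$, or the identity if $R'$ is constant. Lemmas D.2, D.4 and 3.2 give
$$W_m(\mu)\ge u^{-1}(\mathbb E\,u(R))\ge u^{-1}(\mathbb E\,u(R'))=W_m(\mu')\ge W_m(\mu)-\eta.$$
The first inequality holds for every admissible $u$. Letting $\eta\to0$ proves (5). ∎

*Proof of Theorem 4.3(b).* Combine (5) with Lemma D.5. ∎

*Proof of Theorem 4.3(c).* Let $\beta=m^{-1/(n-1)}$, and fix $\theta\in(0,1)$. With probability $1-\beta$, the first block leads to the sure reward $1$. With probability $\beta$, it leads to a lottery that pays
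$$B=\frac1{1-(1-\theta)^m}$$
with probability $\theta$, and zero otherwise. Both prefixes have nested value $1$, so $V_0=1$. On the other hand,
$$\Phi_n(R)=1-\beta^n(1-\theta)^n+(B-1)\big(1-(1-\beta\theta)^n\big).$$
As $\theta\to0$, this tends to $1-\beta^n+n\beta/m=1+(n-1)m^{-n/(n-1)}$. ∎

### E.2 Arbitrary Width

*Proof of Theorem 4.4.* For $H=1$, no decoder does better than the maximum of $m$ uniform variables. This gives $L(m,w)\ge1/(m+1)$.

Suppose $\lambda=\lambda_w\ge8$, and take $a_j$ from (9). Define
$$\pi_j=\frac1{a_{j-1}},\qquad\rho_j=\frac{a_j}{4m}\qquad(2\le j\le w+1),$$
$$\pi_1=1-\sum_{j=2}^{w+1}\pi_j\ge1-\frac2\lambda,\qquad\rho_1=\frac{\lambda-2\ln\lambda-3}m.$$
Let $\varepsilon_0=0$ and $\varepsilon_j=\pi_j\rho_j$. We have $0<\rho_1<\dots<\rho_{w+1}=\frac14$. Also $m\varepsilon_1<\lambda$, while $m\varepsilon_j=e^{a_{j-1}}/(4a_{j-1})$ for $j\ge2$. Hence the $\varepsilon_j$ are strictly increasing and less than $1$.

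*The process.* The first block is a type $j\in\{1,\dots,w+1\}$, drawn with probability $\pi_j$. Given type $j$, the second block is a *hit* with probability
$$\frac{\varepsilon_j-\varepsilon_{j-1}}{\pi_j}\le\rho_j.$$
The loss $1-r$ of a hit is uniform on $[\varepsilon_{j-1},\varepsilon_j]$. Otherwise the loss is uniform on $[\varepsilon_{w+1},1]$. Each of these intervals receives total probability equal to its length, so $R$ is uniform.

*A type is missing.* After the first round, the decoder holds at most $w$ types. Condition on that round, and let $j$ be a type it does not hold. A loss below $\varepsilon_j$ then requires a hit of some type $i<j$.

If $j=1$, the loss is at least $\varepsilon_1$. If $j\ge2$, each of the $m$ draws is such a hit with conditional probability at most $\rho_{j-1}$. The expected loss is then at least $\varepsilon_j(1-\rho_{j-1})^m$.

*Estimates.* We use $1-\rho\ge e^{-\rho-\rho^2}$ for $0\le\rho\le\frac12$. Since $m\rho_1^2\le\lambda^2e^{-\lambda}\le1$,
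$$m\varepsilon_2(1-\rho_1)^m\ge\frac{e^\lambda}{4\lambda}\cdot e^{-\lambda}\lambda^2e^{2}\ge\lambda.$$
For $j\ge3$ we have $a_{j-1}\ge e^8$, so
$$m\varepsilon_j(1-\rho_{j-1})^m\ge\frac{e^{a_{j-1}/2}}{4a_{j-1}}\ge a_{j-1}\ge\lambda.$$
In every case, the expected loss is at least $\varepsilon_1$. Finally,
$$m\varepsilon_1\ge(1-2/\lambda)(\lambda-2\ln\lambda-3)\ge\lambda-2\ln\lambda-5.\qquad∎$$

### E.3 Untransformed Scores

*Proof of Proposition 4.5.* The identity is admissible, so by Lemma D.2 the win rate is at least $1/2$.

For the converse, let the first $N$ blocks be fair bits. Let $A$ be the event that at least $3N/5$ of them equal one, and put $\theta=\Pr(A)$. Then $\theta\to0$ as $N\to\infty$. The last block draws the reward. On $A$ it is uniform on $[\frac12,\frac12+\theta]$, and off $A$ it is uniform on the rest of $[0,1]$. Thus $R$ is uniform, and its mean is larger on $A$ than off $A$.

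As long as a prefix leaves $A$ undecided, the next bit is pivotal with positive probability. The score then strictly prefers a one, and the decoder retains a one with probability $1-2^{-m}\ge\frac34$. Its probability of ending in $A$ is therefore the same as for independent bits with this bias, which tends to one. Its expected reward is at most $\frac12+\theta+o(1)$. ∎

## F Iterated CVaR

*Proof of Corollary 4.6.* Put $m=1/\alpha$. For a nonnegative $X$ with tail $p(x)=\Pr(X>x)$,
$$\mathrm{CVaR}_\alpha(X)=\int_0^\infty\min\{1,mp\}\,dx\ \ge\ \int_0^\infty\big(1-(1-p)^m\big)\,dx=\Phi_m(X).$$
Adding constants extends this to all bounded $X$. By backward induction, the nested CVaR of any process is at least $V_0\ge W_m(\mu)$.

For the converse, the proof of Lemma 3.2 also applies to CVaR, so we may assume that $\mu$ is finitely supported. Use the process of Appendix E.1. Replace each operation with ratio $q$ and atom $y>t$ by $N$ operations with ratio $q^{1/N}$ and the same atom. This leaves the terminal law unchanged.

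For large $N$, under CVaR these operations multiply the gap between $y$ and the current value by
$$\big(1-m(1-q^{1/N})\big)^N\longrightarrow q^m.$$
An operation that adds an atom located at $t_j$ cannot move the current value farther from $t_j$. By induction over the finitely many rounds of the sweep, the nested CVaR tends to $v=W_m(\mu)$. ∎
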